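# Bounding the redundancy of databases that have representative association rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Schwarz and Terzi call a set of association rules representative if it predicts hidden right-hand sides with many true positives and few false positives. We ask what a good score of this kind proves about the database: how compressible must a database be if a small ruleset represents it well?

We answer this question for single-item right-hand sides and the 1-RULE aggregation function. If $dN$ rules predict each of $N$ items without error, then the database has at most $2^{N(1-(1+o(1))\log\log d/\log d)}$ distinct transactions, as $d\to\infty$. If instead the rules have length at most $k$, the bound is $2^{N(1-(1/2+o(1))\log k/k)}$, as $k\to\infty$. Both bounds are attained for large $N$, including the constants. They follow from asymptotic formulas that also cover every fixed rational item density, and every fixed recall in $(0,1)$ with a false-positive rate tending to zero.

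## 1 Introduction

Rule-mining algorithms often return more rules than an analyst can read. Davis, Schwarz and Terzi [6] proposed choosing a subset of them by a prediction test. A right-hand side is hidden from a transaction, and the chosen rules guess whether it is present. A ruleset that guesses well is taken to represent both the mined collection and the data.

The test is circular in one respect. Suppose that bread and butter are always bought together. The rules $\{\text{bread}\}\to\text{butter}$ and $\{\text{butter}\}\to\text{bread}$ predict both items correctly, although one of the two must still be stored. Longer rules can exploit this circularity much further. A perfect score might therefore be possible on data that are almost random.

In this paper we determine how far this can go. We measure the structure of a database by its *redundancy*: the number of bits per item saved in comparison with a model of independent items. We then compute the least redundancy that is compatible with a given score.

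**1.1 The problem** We study the following question. Suppose that a ruleset with few rules, or with short rules, recovers a fraction $a$ of the item occurrences in a database and produces few false positives. How small can the redundancy of the database be? Throughout, right-hand sides are single items.

Take a perfect score, items of density $1/2$, and rules of length at most $k$. Known coding arguments give redundancy $\Omega(1/k)$ [11, 12, 13]. This would be the right order if rules could test for absent items. Association rules test only for present items, and we show that the answer is then
$$\Big(\frac12+o(1)\Big)\frac{\log k}{k}.$$
With $d$ rules per item, of any length, the answer is $(1+o(1))\log\log d/\log d$.

The natural construction splits the items into independent blocks and misses both constants by a factor of $3/2$. Our construction removes this factor. It lets each rule read a few items from other blocks, and these items certify that the rule's own block is not too full.

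**1.2 Roadmap** Section 2 fixes the notation, and Section 3 defines the problems and states the results. We prove the lower bounds in Section 4 and give matching constructions in Section 5. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

Logarithms are to base 2, and $H$ is the binary entropy function. A database $T$ is a multiset of $n$ transactions, not all empty, each a subset of $N$ items. A rule $X\to i$ consists of an itemset $X$ and an item $i\notin X$. Its *length* is $|X|$, and its *itemset* is $X\cup\{i\}$. It *applies* to $x$ if $X\subseteq x$.

**2.1 Scores:** Under the 1-RULE aggregation function $\mathcal A_1$ of [6], a ruleset $S$ predicts for $x$ the items
$$P(x)=\{i : \text{some rule } X\to i \text{ of } S \text{ applies to } x\}.$$
The map $P$ is monotone: $y\subseteq x$ implies $P(y)\subseteq P(x)$. Write $\mathrm{tp}(x)=|P(x)\cap x|$ and $\mathrm{fp}(x)=|P(x)\setminus x|$. Their sums over $T$ are the quantities $|\mathrm{TP}_1(S)|$ and $|\mathrm{FP}_1(S)|$ of [6]. We use the normalized values
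$$q=\frac{\sum_{t\in T}|t|}{nN},\qquad \tau=\frac{|\mathrm{TP}_1(S)|}{nN},\qquad \varphi=\frac{|\mathrm{FP}_1(S)|}{nN}.$$
We call $\tau/q$ the *recall* and $\varphi$ the *false-positive rate*.

**DEFINITION 2.1.** *A ruleset is $(a,\beta)$-representative for $T$ if $\tau\ge aq$ and $\varphi\le\beta$. It is perfect if it is $(1,0)$-representative.*

Thus $\beta nN$ is the false-positive budget of the $\mathcal A_1$-RULE SELECTION problem, summed over the $N$ right-hand sides.

The other aggregation function of [6] is AVERAGECHOICE, written $\mathcal A_{avg}$. For each right-hand side it consults one of the corresponding rules, chosen uniformly at random. Its recall and false-positive rate are the resulting expectations. We use $\mathcal A_1$ everywhere except in Corollary 3.2.

**2.2 Redundancy:** Fix a rational $p\in(0,1)$, and put $\omega=p/(1-p)$. Let $\pi(x)=p^{|x|}(1-p)^{N-|x|}$ be the distribution of independent items of density $p$. We use the same letter for any number of items. Let $\mu$ be the empirical distribution of $T$.

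**DEFINITION 2.2.** *The redundancy of $T$ is*
$$\delta(T)=\frac1N\sum_x\mu(x)\log\frac{\mu(x)}{\pi(x)}.$$

If $p=1/2$ and the transactions are distinct, then $n=2^{N(1-\delta(T))}$. In general the entropy of $\mu$ is at most $NH(q)$. Together with Pinsker's inequality, this gives
$$\delta(T)\ \ge\ q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ \ge\ 2(q-p)^2. \tag{2.1}$$

**EXAMPLE 2.1.** Let $T$ consist of $\emptyset$, $\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4\}$. The four rules $\{1\}\to2$, $\{2\}\to1$, $\{3\}\to4$ and $\{4\}\to3$ form a perfect ruleset. For $p=1/2$ the redundancy is $1/2$.

## 3 Problem definitions

A summary can be kept simple by limiting either the number of its rules or their length. We define one problem for each choice. In both, $N$ and $n$ are unrestricted.

**PROBLEM 3.1.** *Find the infimum $\delta_{\rm size}(d,a,\beta)$ of $\delta(T)$ over the databases that have an $(a,\beta)$-representative ruleset with at most $dN$ rules.*

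**PROBLEM 3.2.** *Find the infimum $\delta_{\rm len}(k,a,\beta)$ of $\delta(T)$ over the databases that have an $(a,\beta)$-representative ruleset whose rules have length at most $k$.*

The answers involve two functions:
$$I(a)=H(ap)-pH(a),\qquad \Lambda(\beta,y)=\log\frac1{\beta+1/y}.$$
For $a\in(0,1]$ we have $0<I(a)\le1$, by the strict concavity of $H$. Also $I(1)=H(p)$.

In the next two theorems $p$ and $a$ are fixed. The two limits may be taken at any relative speed, and $\beta=0$ is allowed.

**THEOREM 3.1.** *Let $0<a<1$. As $d\to\infty$ and $\beta\to0$,*
$$\delta_{\rm size}(d,a,\beta)=(1+o(1))\,I(a)\,\frac{\Lambda(\beta,\log d)}{\log d}.$$
*The formula also holds for $a=1$ when $\beta=0$.*

**THEOREM 3.2.** *Let $0<a<1$. As $k\to\infty$ and $\beta\to0$,*
$$\delta_{\rm len}(k,a,\beta)=(1+o(1))\,ap\,\frac{\Lambda(\beta,k)}{k}.$$
*The formula also holds for $a=1$ when $\beta=0$. More precisely,*
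$$\log k-O(1)\ \le\ \frac kp\,\delta_{\rm len}(k,1,0)\ \le\ \log k+2\log\log k+O(1). \tag{3.1}$$

The formulas show when a smaller false-positive budget stops being informative. To first order, the guaranteed redundancy grows like $\log(1/\beta)$ until $\beta$ reaches $1/\log d$ or $1/k$, and it does not grow after that.

**COROLLARY 3.1.** *Let $n_{\rm size}(N,d)$ be the largest number of distinct transactions in a database on $N$ items that has a perfect ruleset of at most $dN$ rules. Define $n_{\rm len}(N,k)$ in the same way for rules of length at most $k$. As $d,k\to\infty$,*
$$\lim_{N\to\infty}\frac{\log n_{\rm size}(N,d)}N=1-(1+o(1))\frac{\log\log d}{\log d},$$
$$\lim_{N\to\infty}\frac{\log n_{\rm len}(N,k)}N=1-\Big(\frac12+o(1)\Big)\frac{\log k}{k}.$$

*Proof.* Take $p=1/2$. Removing repeated transactions keeps a ruleset perfect and does not increase the redundancy. Hence the suprema over $N$ of the two ratios are $1-\delta_{\rm size}(d,1,0)$ and $1-\delta_{\rm len}(k,1,0)$.

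These suprema are also limits. Given an example on $N_0$ items, place $\lfloor N/N_0\rfloor$ copies of it on disjoint sets of items, and take all unions of one transaction from each copy. Theorems 3.1 and 3.2 now give the claim. ∎

So $\mathcal A_1$ can achieve a perfect score on databases of arbitrarily small redundancy. The function $\mathcal A_{avg}$ cannot, whatever the number and length of the rules.

**COROLLARY 3.2.** *For every $a\in(0,1]$ there are $\beta_0,\delta_0>0$, depending only on $a$ and $p$, with the following property. If some ruleset has recall at least $a$ and false-positive rate at most $\beta_0$ on $T$ under $\mathcal A_{avg}$, then $\delta(T)\ge\delta_0$.*

*Proof.* By Theorem 3.1 there are $d_1\ge1$ and $\beta_1>0$ for which $\delta_0=\delta_{\rm size}(d_1,a/2,\beta_1)$ is positive. Put $\beta_0=a\beta_1/4$, and keep one random rule for each right-hand side.

The recall of these rules lies in $[0,1]$ and has mean at least $a$. It is therefore at least $a/2$ with probability at least $a/2$. Their false-positive rate exceeds $\beta_1$ with probability at most $a/4$. So some set of at most $N$ rules is $(a/2,\beta_1)$-representative. ∎

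## 4 Lower bounds on redundancy

The idea is to delete items from a transaction so that the rules can restore them. If this can be done in many ways, then each transaction accounts for many itemsets, and there cannot be many transactions.

### 4.1 Removable sets

**DEFINITION 4.1.** *A set $R\subseteq x$ is removable from $x$ if it has an ordering $i_1,\dots,i_M$ such that*
$$i_j\in P\big((x\setminus R)\cup\{i_1,\dots,i_{j-1}\}\big)\quad\text{for every } j.$$

**LEMMA 4.1.** *Let $\mathcal F$ be a family of itemsets, and let $F$ and $M$ be nonnegative integers. Suppose that each $x\in\mathcal F$ has $\mathrm{fp}(x)\le F$ and has at least $Z>0$ removable sets of size $M$. Then*
$$\pi(\mathcal F)\le\frac{\omega^M}{Z}\binom{F+M}{M}.$$

*Proof.* Let $R$ be a removable set of size $M$ in $x\in\mathcal F$, and put $y=x\setminus R$. Starting from $z=y$, repeat the following steps until $M$ items have been added.

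1. Examine the smallest item of $P(z)\setminus z$ that has not yet been examined.
2. If it belongs to $x$, add it to $z$ and write 1. Otherwise write 0.

We always have $z\subseteq x$. While $z\ne x$, the first $i_j$ missing from $z$ belongs to $P(z)$ and has not been examined. So the procedure does not get stuck, and it ends with $z=x$.

Every rejected item lies in $P(x)\setminus x$, so at most $F$ zeros are written. Pad the string with zeros to length $F+M$. It has exactly $M$ ones, and together with $y$ it determines $x$.

Each $y$ therefore arises from at most $\binom{F+M}{M}$ pairs $(x,R)$. Since $\pi(x)=\omega^M\pi(y)$, summing over all pairs gives $Z\pi(\mathcal F)\le\omega^M\binom{F+M}M$. ∎

We find removable sets greedily. For every $i\in P(x)\cap x$, fix a rule with right-hand side $i$ that applies to $x$. Let $K_i\subseteq x$ be the itemset of that rule. Call a sequence $i_1,\dots,i_M$ in $P(x)\cap x$ *greedy* if
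$$i_j\notin K_{i_1}\cup\dots\cup K_{i_{j-1}}\quad\text{for every } j.$$
The items of a greedy sequence are distinct, and the rule for $i_j$ uses no later item. They therefore form a removable set. If there are always at least $u_j$ choices for $i_j$, then $x$ has at least $u_1\cdots u_M/M!$ removable sets of size $M$.

**EXAMPLE 4.1.** In Example 2.1, the transaction $\{1,2,3,4\}$ offers four choices for $i_1$ and then two for $i_2$. They give the removable sets $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$.

Lemma 4.1 needs information about every transaction, whereas $\tau$ and $\varphi$ are averages. We bridge this gap by taking $\nu$ disjoint copies of the items and of the ruleset. There are now $N'=\nu N$ items. Rule lengths and the number of rules per item do not change.

**LEMMA 4.2.** *Fix $T$ and $S$. As $\nu\to\infty$, there is a family $\mathcal F$ of itemsets on the $N'$ items with $\pi(\mathcal F)\ge2^{-(\delta(T)+o(1))N'}$ such that, uniformly for $x\in\mathcal F$,*
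$$|x|=(q+o(1))N',\qquad \mathrm{tp}(x)=(\tau+o(1))N',\qquad \mathrm{fp}(x)=(\varphi+o(1))N'.$$

*Proof.* Draw an independent transaction from $\mu$ in each copy. Let $x$ be their union and $\mu'$ its distribution. Each of $|x|$, $\mathrm{tp}(x)$, $\mathrm{fp}(x)$ and $\log(\mu'(x)/\pi(x))$ is a sum of $\nu$ independent, identically distributed, bounded variables.

Let $\mathcal F$ consist of the outcomes for which all four sums are within $\nu^{2/3}$ of their means. Chebyshev's inequality gives $\mu'(\mathcal F)\to1$. On $\mathcal F$ we have $\pi(x)\ge\mu'(x)\,2^{-\delta(T)N'-\nu^{2/3}}$, and the claim follows. ∎

### 4.2 Rulesets with few rules

**PROPOSITION 4.1.** *Suppose that $|S|\le dN$ with $d\ge1$. Let $u,\eta>0$ satisfy $u+\eta<\tau$, and let $0<m<1$. Then*
$$\delta(T)\ge\min\Big\{H(u)-qH\Big(\frac uq\Big)-m\log\frac{ed}m,\ \ m\log\frac{\eta}{\omega(\varphi+m)}\Big\}.$$

*Proof.* Take $\mathcal F$ from Lemma 4.2. Put $M=\lfloor mN'\rfloor$, $U=\lfloor uN'\rfloor$ and $F=\max_{x\in\mathcal F}\mathrm{fp}(x)$. Call $x\in\mathcal F$ *coverable* if there are at most $M$ rules whose itemsets lie in $x$ and have a union of size at least $U$.

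We first bound the measure of the coverable members. There are at most $(edN'/M)^M$ sets of at most $M$ rules. For each such set whose union has size at least $U$, fix $U$ items of that union. Under $\pi$ conditioned on $|x|=w$, these items all lie in $x$ with probability $\binom wU/\binom{N'}U$. For $w=(q+o(1))N'$, this probability is $2^{-(H(u)-qH(u/q)+o(1))N'}$. The coverable members therefore have measure at most
$$2^{-\left(H(u)-qH(u/q)-m\log(ed/m)+o(1)\right)N'}.$$

Now suppose that $x$ is not coverable. For large $\nu$, each of the $M$ steps of a greedy sequence has at least $\mathrm{tp}(x)-U\ge\eta N'$ choices. Apply Lemma 4.1 with $Z=(\eta N')^M/M!$, and use $\binom{F+M}M\le(F+M)^M/M!$. The members that are not coverable have measure at most
$$\Big(\frac{\omega(F+M)}{\eta N'}\Big)^M.$$

One of the two parts has measure at least $\pi(\mathcal F)/2$. Take logarithms, divide by $N'$, and let $\nu\to\infty$. ∎

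*Proof of the lower bound in Theorem 3.1.* Let $T$ have an $(a,\beta)$-representative ruleset of at most $dN$ rules. We may assume that $\delta(T)\le\Lambda(\beta,\log d)/\log d$, since otherwise there is nothing to prove. Then $\delta(T)\to0$. By (2.1), $q\to p$, and so $\tau\ge ap-o(1)$.

Fix $\varepsilon\in(0,1)$. Choose $\eta>0$ so small that $u=ap-2\eta$ is positive and
$$H(u)-pH(u/p)>(1-\varepsilon/2)I(a).$$
Eventually $u+\eta<\tau$. Apply Proposition 4.1 with $m=(1-\varepsilon)I(a)/\log d$.

Since $m\log(ed/m)\to(1-\varepsilon)I(a)$, the first term of the minimum stays above a positive constant. Hence $\delta(T)$ is eventually at least the second term. As $m\le1/\log d$, that term is at least $m(\Lambda(\beta,\log d)-O(1))$. Finally, $\Lambda(\beta,\log d)\to\infty$ and $\varepsilon$ was arbitrary. ∎

### 4.3 Rulesets with short rules

**PROPOSITION 4.2.** *If all rules have length at most $k$ and $\tau>0$, then*
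$$\delta(T)\ \ge\ \frac{\tau}{k+1}\,\log\frac1{e\omega\left(\frac\varphi\tau+\frac1{k+1}\right)}.$$

*Proof.* Take $\mathcal F$ from Lemma 4.2, and put
$$M=\Big\lfloor\min_{x\in\mathcal F}\frac{\mathrm{tp}(x)}{k+1}\Big\rfloor,\qquad F=\max_{x\in\mathcal F}\mathrm{fp}(x).$$
Each greedy step excludes at most $k+1$ items, so step $j$ has at least $(k+1)(M-j+1)$ choices. Lemma 4.1 applies with $Z=(k+1)^M$ and gives
$$\pi(\mathcal F)\le\Big(\frac{e\omega(F+M)}{(k+1)M}\Big)^M.$$
As $\nu\to\infty$ we have $M/N'\to\tau/(k+1)$ and $F/N'\to\varphi$, which gives the claim. ∎

*Proof of the lower bounds in Theorem 3.2.* We may assume that $\delta(T)\le\Lambda(\beta,k)/k\le(\log k)/k$. By (2.1),
$$\tau\ge aq\ge ap-O\big(\sqrt{(\log k)/k}\big).$$
Also $\varphi/\tau+1/(k+1)\le(\beta+1/k)/\tau$. Proposition 4.2 now gives
$$\delta(T)\ge\frac{ap}k\big(\Lambda(\beta,k)-O(1)\big).$$
This includes the left inequality of (3.1). ∎

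## 5 Constructions

We begin with the block construction, because its weakness shows what is needed. Number the items of a block $1,\dots,b$. Take as transactions the subsets $K$ of one fixed size whose elements have a fixed sum modulo $b+1$. The rules $K\setminus\{i\}\to i$, for $i\in K$, are then perfect.

Fixing the sum costs about $\log b$ bits, and fixing the size costs another $\frac12\log b$ bits. We cannot simply allow several sizes, since rules meant for smaller transactions would fire wrongly on larger ones. A rule needs to know that its block contains *at most* $w$ items, and it must learn this from items that are present. We show how to supply this information at a cost of $O(1)$ bits per block.

### 5.1 Certifying that a block is not too full

Let $b$ be large, and let $g=2^L$ be the least power of two that is at least $\log b$. Split $N=gb$ items into blocks $B_1,\dots,B_g$ of size $b$. Let $W$ be the set of integers within $b^{2/3}$ of $pb$.

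**LEMMA 5.1.** *Let $b$ be sufficiently large in terms of $p$, and let $s$ be an integer with $b/\log b\le s\le pb/2$. There are a family $\mathcal G$ of itemsets and, for $1\le j\le g$ and $w\in W$, families $\mathcal C_{j,w}$ of itemsets disjoint from $B_j$, with the following properties.*

1. *$\pi(\mathcal G)\ge(s/(8eb))^{2g}$, and $|x\cap B_j|\in W$ for all $x\in\mathcal G$ and all $j$.*
2. *An itemset $x\in\mathcal G$ contains a member of $\mathcal C_{j,w}$ if and only if $|x\cap B_j|\le w$.*
3. *For each $j$, the family $\bigcup_w\mathcal C_{j,w}$ has at most $(4eb/s)^{4s}$ members, each of size at most $4s$.*

*Proof.* We fix the total size of $x$. An upper bound for one block then becomes a lower bound for the remaining blocks.

By Chebyshev's inequality and a union bound, all the numbers $|x\cap B_j|$ lie in $W$ with $\pi$-probability at least $1/2$. Hence, for some $w^*$, the family $\mathcal G_0$ of these itemsets that also have $|x|=w^*$ satisfies
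$$\pi(\mathcal G_0)\ge\frac1{2(N+1)}\ge b^{-2}\ge4^{-g}.$$

Place the blocks at the leaves of a complete binary tree. Identify a node $V$ at height $\ell$ with the $2^\ell b$ items below it. We use only the heights $0\le\ell<L$. Put $s_\ell=\lceil s/2^\ell\rceil$. Since $g\le s$, we have $s_\ell\le2s/2^\ell$.

For every node $V$ at height $\ell$ and every $s_\ell$-subset $C$ of $V$, draw an independent exponential variable $E_{V,C}$ of mean 1. Define the *claim* of $C$ at $V$ to be the largest integer $c\ge0$ with
$$\binom c{s_\ell}E_{V,C}\le1.$$
Say that $V$ is *exact* for $x$ if the largest claim at $V$ among the $s_\ell$-subsets of $x\cap V$ equals $|x\cap V|$.

Fix $x\in\mathcal G_0$ and put $h=|x\cap V|$, so that $s_\ell\le h<2^\ell b$. The minimum $E$ of the variables $E_{V,C}$ with $C\subseteq x\cap V$ is exponential with rate $\binom h{s_\ell}$. The node is exact precisely when
$$\binom{h+1}{s_\ell}^{-1}<E\le\binom h{s_\ell}^{-1}.$$
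This event has probability
$$e^{-1+s_\ell/(h+1)}-e^{-1}\ \ge\ \frac{s_\ell}{e(h+1)}\ \ge\ \frac{s}{e4^\ell b}.$$

Different nodes use independent variables, and there are $g/2^\ell$ nodes at height $\ell$. We have $\sum_{\ell\ge0}2^{-\ell}=\sum_{\ell\ge0}\ell2^{-\ell}=2$. So all nodes are exact for $x$ with probability at least $(s/(4eb))^{2g}$. By averaging, we can fix the variables so that the family $\mathcal G$ of those $x\in\mathcal G_0$ for which all nodes are exact satisfies property 1.

Now fix $j$. Let $V_0,\dots,V_{L-1}$ be the siblings of the nodes on the path from $B_j$ to the root, with $V_\ell$ at height $\ell$. They partition the items outside $B_j$. Let $\mathcal C_{j,w}$ consist of the unions $C_0\cup\dots\cup C_{L-1}$ in which $C_\ell$ is an $s_\ell$-subset of $V_\ell$ and the claims sum to at least $w^*-w$.

For $x\in\mathcal G$, the largest sum of claims available inside $x$ is
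$$\sum_\ell|x\cap V_\ell|=w^*-|x\cap B_j|.$$
This proves property 2.

Each union has at most $\sum_\ell2s/2^\ell\le4s$ items. The number of possible unions is at most
$$\prod_\ell\binom{2^\ell b}{s_\ell}\le\prod_{\ell\ge0}\Big(\frac{e4^\ell b}s\Big)^{2s/2^\ell}=\Big(\frac{4eb}s\Big)^{4s}.$$
This proves property 3. ∎

### 5.2 Building the database and the rules

**PROPOSITION 5.1.** *Fix $p$, $a\in(0,1]$ and $\varepsilon>0$. There is a constant $c$ such that the following holds for all sufficiently large $b$ and all $\beta\in[0,1]$, with $\beta=0$ if $a=1$. Some database $T$ with*
$$\delta(T)\le\frac{\Lambda(\beta,b)+c}{b}$$
*has an $(a,\beta)$-representative ruleset with at most $2^{(I(a)+\varepsilon)b}$ rules per item, each of length at most $(ap+\varepsilon)b$.*

*Proof.* Choose $\gamma\in(0,p/4)$ with $4\gamma\log(4e/\gamma)<\varepsilon/2$. This also gives $4\gamma<\varepsilon/2$. Apply Lemma 5.1 with $s=\lceil\gamma b\rceil$.

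We shall choose families $\mathcal K_{j,w}$ of subsets of $B_j$. The ruleset consists of all rules
$$(K\setminus\{i\})\cup C\to i,\qquad 1\le j\le g,\quad w\in W,\quad i\in K\in\mathcal K_{j,w},\quad C\in\mathcal C_{j,w}.$$
Let $x\in\mathcal G$, $z=x\cap B_j$ and $i\in B_j$. Property 2 gives
$$i\in P(x)\iff i\in K\text{ and }K\setminus\{i\}\subseteq z\text{ for some }K\in\bigcup_{w\in W,\ w\ge|z|}\mathcal K_{j,w}. \tag{5.1}$$

We shall also choose $\mathcal G'\subseteq\mathcal G$, and let $\mu$ be $\pi$ conditioned on $\mathcal G'$. Since $p$ is rational, $\mu$ is the empirical distribution of a finite database $T$. If $\pi(\mathcal G')\ge\lambda^g\pi(\mathcal G)$, then
$$\delta(T)=\frac1{gb}\log\frac1{\pi(\mathcal G')}\le\frac1b\Big(\log\frac1\lambda+2\log\frac{8eb}s\Big). \tag{5.2}$$

*Case $a=1$.* Number the items of each block $1,\dots,b$. Classify the members of $\mathcal G$ by their $g$ block sums modulo $b+1$. Let $\mathcal G'$ be a class of largest measure, with sums $\sigma_1,\dots,\sigma_g$. We may take $\lambda=1/(b+1)$. Let $\mathcal K_{j,w}$ consist of the $w$-subsets of $B_j$ with sum $\sigma_j$ modulo $b+1$.

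Let $x\in\mathcal G'$ and $z=x\cap B_j$. Since $z\in\mathcal K_{j,|z|}$, every item of $z$ is predicted.

Suppose that some $i\in B_j\setminus z$ is predicted. By (5.1), there is a set $K$ with sum $\sigma_j$ such that $K\setminus z=\{i\}$ and $|K|\ge|z|$. So $K$ is either $z\cup\{i\}$, or $(z\cup\{i\})\setminus\{i'\}$ for some $i'\in z$. The sums of $K$ and $z$ then differ by $i$ or by $i-i'$. Neither is divisible by $b+1$, which is a contradiction. The ruleset is therefore perfect.

Each block uses at most $\sum_{w\in W}\binom bw=2^{(I(1)+o(1))b}$ sets $K$, of size $(p+o(1))b$.

*Case $a<1$.* Put
$$r=\lceil a\max W\rceil,\qquad A=\frac1{1-a},\qquad\rho=\frac{\beta+1/b}{16A}\le\frac18.$$
A uniformly random $r$-subset of a block lies in a given $w$-subset with probability
$$\theta_w=\binom wr\Big/\binom br=2^{-(I(a)+o(1))b},$$
uniformly for $w\in W$. Let $Q_w=\lceil\rho/\theta_w\rceil$. Since $\rho\ge1/(16Ab)$, for large $b$ we have $\rho\le Q_w\theta_w\le2\rho$.

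Independently in each block, draw a sequence of independent uniform $r$-subsets. Let $\mathcal K_{j,w}$ consist of the first $Q_w$ terms of the sequence for $B_j$. As $Q_w$ is nonincreasing in $w$, the union in (5.1) is just $\mathcal K_{j,|z|}$.

Fix $x\in\mathcal G$ and a block $B_j$, and put $z=x\cap B_j$ and $w=|z|$. Among the first $Q_w$ terms, call $K$ a *hit* if $K\subseteq z$ and a *near miss* if $|K\setminus z|=1$. Call the block *good* for $x$ if it has exactly one hit and at most $\beta b$ near misses. By (5.1), a good block has at least $r\ge a|z|$ true positives and at most $\beta b$ false positives.

We now show that the block is good with probability at least $\rho/2$. A term is a near miss with probability
$$\theta_w\,\frac{(b-w)r}{w-r+1}\le Ab\,\theta_w.$$
The inequality holds for large $b$ because $r/(w-r+1)\to a/(1-a)<A$.

Condition on a specified term being a hit. The probability of a second hit is at most $2\rho\le1/4$. The expected number of near misses is at most
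$$2\rho Ab=\frac{\beta b+1}8\le\frac{\lfloor\beta b\rfloor+1}4.$$
By Markov's inequality, there are more than $\beta b$ near misses with probability at most $1/4$. Summing over the position of the unique hit, the block is good with probability at least $Q_w\theta_w/2\ge\rho/2$.

The blocks use independent sequences. By averaging, we can fix the sequences so that the family $\mathcal G'$ of those $x\in\mathcal G$ with all blocks good has measure at least $(\rho/2)^g\pi(\mathcal G)$. The ruleset is $(a,\beta)$-representative, and we may take $\lambda=\rho/2$. Each block uses at most $\max_wQ_w\le2^{(I(a)+o(1))b}$ sets $K$, of size $(ap+o(1))b$.

*Both cases.* We have $\log(1/\lambda)=\Lambda(\beta,b)+O(1)$ and $b/s\le1/\gamma$, so (5.2) gives the bound on $\delta(T)$. By property 3, the sets $C$ add at most $(4\gamma+o(1))b$ to the length of a rule. They multiply the number of rules per item by at most $2^{(4\gamma\log(4e/\gamma)+o(1))b}$. The choice of $\gamma$ gives the remaining two bounds. ∎

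*Proof of the upper bounds in Theorems 3.1 and 3.2.* Fix $\varepsilon>0$, and apply Proposition 5.1 with
$$b=\Big\lfloor\frac{\log d}{I(a)+\varepsilon}\Big\rfloor\qquad\text{or}\qquad b=\Big\lfloor\frac k{ap+\varepsilon}\Big\rfloor,$$
respectively. Then $\Lambda(\beta,b)$ differs by $O(1)$ from $\Lambda(\beta,\log d)$ or from $\Lambda(\beta,k)$, and these tend to infinity. Since $\varepsilon$ was arbitrary, both asymptotic formulas follow.

For the right inequality of (3.1), run the construction for $a=1$ with $s=\lceil b/\log b\rceil$. Choose the largest $b$ with $pb+b^{2/3}+4s\le k$. All rules then have length at most $k$, and $1/b=(p/k)(1+O(1/\log k))$. By (5.2),
$$\delta(T)\le\frac{\log(b+1)+2\log(8e\log b)}b=\frac pk\big(\log k+2\log\log k+O(1)\big).\qquad∎$$

## 6 Related work

The scores and aggregation functions that we study are those of Davis, Schwarz and Terzi [6], who extend the rule covers of Toivonen et al. [15] by accounting for false positives. They study how to select rules for a given database. Balcázar [2] studies smallest rule bases under logical entailment, and Fischer and Vreeken [7] select rules directly for compression. We instead ask how much compression a prediction score guarantees. We have not found this question in earlier work.

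The closest lower bounds come from complexity and coding theory. A perfect ruleset is a Horn formula in which every present item of a transaction has a critical clause. For $p=1/2$, the satisfiability coding lemma of Paturi, Pudlák and Zane [12] therefore gives $\delta(T)\ge q/(k+1)$. Bounds of the same order hold for prediction from certificates, by Meir and Wigderson [11] and Smal and Talebanfard [13], and for locally recoverable codes [8]. The correspondence between length $k$ and $2^{\Theta(k)}$ clauses per variable is also familiar [4].

These results permit tests for absent items. In that setting one parity check on every $k+1$ items gives redundancy $1/(k+1)$, so they cannot yield our extra logarithmic factor. Lemma 4.1 takes from [12] the idea of omitting values that can be inferred. It gains the factor by counting the possible positions of the omitted items, as sphere-packing bounds do for codes.

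A database with a perfect ruleset consists of fixed points of a monotone Boolean network without loops. Aracena, Richard and Salinas [1] bound the number of fixed points of a monotone network through the cycles of its interaction graph. Corollary 3.1 gives asymptotically sharp exponents in terms of the number or the width of the terms in its update functions.

Such a database also contains no two transactions with $|t\setminus t'|=1$, because the rule that predicts the extra item in $t$ would apply to $t'$. Leader and Long [9] proved that a family on $b$ items with this property has at most $\frac{2+o(1)}b\binom b{\lfloor b/2\rfloor}$ members. For $p=1/2$, independent blocks of size $b$ must therefore pay $\frac32\log b-O(1)$ bits each. Our linked blocks pay $\log b+O(1)$ bits each.

The construction uses several known ideas. The sum condition defines the Varshamov–Tenengolts code [16]. Replacing negation by thresholds when the total size is fixed goes back to Berkowitz [3]. Random monotone terms were used by Talagrand [14], and estimating a size from a minimum of exponential variables is due to Cohen [5]. Lecomte and Ramakrishnan [10] recently removed a similar logarithmic cost of fixing block weights from depth-three circuits for Majority. Their construction tests congruences, which are not monotone. Lemma 5.1 tests only for present items.

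## 7 Conclusions

We determined, to first order, how much redundancy a good 1-RULE score on single-item right-hand sides guarantees. For a perfect score the answer is $H(p)\log\log d/\log d$ with $d$ rules per item, and $p\log k/k$ with rules of length $k$. Under AVERAGECHOICE, a constant recall with sufficiently few false positives guarantees constant redundancy, whatever the size of the ruleset.

Three questions remain open. When the recall is exactly one and the false-positive rate is positive, our lower bounds still apply, but we have not matched them in general. We do not know whether the $\log\log k$ term in (3.1) is necessary. Finally, requiring good scores on right-hand sides with several items may force more redundancy, and we have not determined how much.
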